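# Sharp Rates for Responsible Bandit Learning with the Utility Measured on True Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Responsible bandit learning steers a mean-volatility utility into a target interval. Under local differential privacy, the maximal probability of doing so is reported to be approached at rate $O(1/(\epsilon\sqrt n))$, for a utility computed from the noisy reports. We determine how far this guarantee extends to the rewards that users actually receive. We take two arms with known means and a common bounded, symmetric, unimodal noise density of compact support, with $n^{-1/2}\le\epsilon\le1$ and $\delta\le n^{-2}$. Every locally private protocol then misses the maximal probability by a constant. If a fixed number $k$ of curators at a time may pool rewards and publish once, the optimal shortfall has order $(\epsilon^2n)^{-k/(k+1)}$ under a fixed schedule and $(\epsilon^2n)^{-2k/(2k+1)}$ under an adaptive one. Thus $1/(\epsilon\sqrt n)$ is optimal for one curator on a fixed schedule, and adaptive scheduling improves it to $(\epsilon\sqrt n)^{-4/3}$ and no further. Under pure privacy, even a fully trusted curator cannot beat $(\epsilon\sqrt n)^{-2}$.

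## Introduction

A service that treats patients or manages savings should keep outcomes within a safe range without exposing any individual's outcome. The first requirement has a precise form in the strategic central limit theorem (Chen and Epstein 2022; Chen, Feng, and Zhang 2022). In a two-armed bandit (TAB), a sign rule asymptotically maximizes the probability that a mean-volatility utility ends in a given interval, as in classical bang-bang control (Beneš 1974). Zhao et al. (2024) add the second requirement by running this rule under local differential privacy (LDP). For the Laplace mechanism they state the convergence rate $O(1/(\epsilon\sqrt n))$ and describe it as the fastest.

Two questions remain. (i) Their utility is evaluated on the privatized rewards, so the rule spends part of its effort cancelling privacy noise. A patient's blood pressure contains no such noise. Can the guarantee hold for the true rewards? (ii) If more trust is needed, how much, and is $1/(\epsilon\sqrt n)$ then the best rate?

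We therefore study the same utility evaluated on the true rewards $Z_i$:

$$T_n=\frac1n\sum_{i=1}^nZ_i+\frac1{\sqrt n}\sum_{i=1}^n\frac{Z_i-\mu_i}{\sigma}. \tag{1}$$

Here $\mu_i$ is the mean of the arm pulled in round $i$. We measure trust by the number $k$ of curators that may hold data from one round to the next, each publishing only once.

This scale is adapted from the concurrent shuffle model of Tenenbaum et al. (2023), the closest work on the privacy side. They show that continual summation with $k$ shufflers has worst-case error $\tilde\Theta(n^{1/(2k+1)})$, whether or not batch sizes are adaptive. By Lemma 1 below, feeding their counter to the sign rule gives shortfall $\tilde O(n^{-1/3})$ for $k=1$ and constant $\epsilon$. Their lower bound does not apply here, because the rule needs only the sign of a random sum. We show that the optimal shortfall in this case has order $n^{-2/3}$, and that adaptivity is necessary to reach it.

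Under Assumption 1 below, for fixed $k$, $n^{-1/2}\le\epsilon\le1$ and $\delta\le n^{-2}$, our contributions are as follows.

- We prove that local privacy leaves a constant shortfall. For $\delta=0$ we also bound the attainable probability explicitly.
- We find the optimal order of the shortfall for every $k$, with no logarithmic gaps (Table 1). The lower bounds allow arbitrary curator mechanisms, including shufflers.
- We prove that no $\epsilon$-differentially private arm sequence has shortfall of smaller order than $(\epsilon\sqrt n)^{-2}$. The exponents in Table 1 approach this barrier as $k$ grows.

| Curators | Fixed schedule | Adaptive schedule |
|---|---|---|
| $k=0$ (LDP) | $1$ | $1$ |
| $k=1$ | $(\epsilon\sqrt n)^{-1}$ | $(\epsilon\sqrt n)^{-4/3}$ |
| general $k$ | $(\epsilon\sqrt n)^{-2k/(k+1)}$ | $(\epsilon\sqrt n)^{-4k/(2k+1)}$ |

Table 1: Optimal order of the shortfall from the maximal probability.

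The next section sets up the model. We then give the algorithm and the theorems, followed by a discussion. All proofs are in the Appendix.

## A Framework for TAB with Shared Curators

### The Privacy Model

In round $i$ the agent pulls arm L ($u_i=1$) or arm R ($u_i=-1$). The reward $Z_i$ is $W_i^L$ or $W_i^R$ accordingly.

**Assumption 1.** The rewards $W_i^L=\bar\mu+\sigma\xi_i$ and $W_i^R=\underline\mu+\sigma\xi_i$ lie in $[0,1]$, with $d=\bar\mu-\underline\mu>0$ and $\sigma>0$. The $\xi_i$ are i.i.d. with variance one. Their density $f$ is bounded, even, nonincreasing on $[0,\infty)$ and zero outside $[-B,B]$. The parameters $\bar\mu,\underline\mu,\sigma$ are known.

Only one arm is pulled per round, so using the same $\xi_i$ for both loses nothing. The algorithm of Zhao et al. (2024) also uses known parameters. Their simulated uniform and truncated normal rewards satisfy Assumption 1 when $\bar\mu+\underline\mu=1$.

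**Definition 1 ($k$-curator protocol).** In each round the agent chooses an arm and may open new curators. Every open curator receives the reward, and the agent may then close any of them. On closing, a curator publishes one message and erases its data. The message depends on the rewards that the curator received, the public transcript and fresh randomness. The interval of rounds that a curator serves is its *batch*. We require that:

i) the agent's decisions are functions of the transcript, which consists of its random seed and the messages so far;

ii) at most $k$ curators remain open between consecutive rounds;

iii) the final transcript $\Pi_n$ satisfies $P(\Pi_n\in S)\le e^\epsilon P'(\Pi_n\in S)+\delta$ for every measurable $S$, whenever the inputs behind $P$ and $P'$ differ in one pair $(W_i^L,W_i^R)\in[0,1]^2$.

The schedule is *fixed* if the batches are deterministic. An *adaptive* schedule has no such restriction.

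We assume that the number of curators is bounded for each $n$, and that messages lie in standard Borel spaces and have jointly measurable densities with respect to fixed $\sigma$-finite measures. When $k=0$, each curator sees one user. This is the LDP bandit model, and it includes the Laplace, Bernoulli and Gaussian mechanisms. A shuffler together with its users' encoders is one kind of curator.

### Shortfall and Mistakes

Fix a target interval $[c-a,c+a]$ with $a>0$. Let $p_n^*$ be the supremum of $P(|T_n-c|\le a)$ over strategies that see the true rewards. For $c=\mu:=(\bar\mu+\underline\mu)/2$, the results of Chen, Feng, and Zhang (2022) give

$$p_n^*\to\Phi(d/2+a)-e^{-ad}\,\Phi(d/2-a), \tag{2}$$

which is the value targeted by Zhao et al. (2024). The *shortfall* of a strategy is

$$\Delta=p_n^*-P(|T_n-c|\le a).$$

Put $\gamma=1+\sigma/\sqrt n$, $\nu=d/(2\gamma\sqrt n)$, $A=a\sqrt n/\gamma$, and

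$$X_t=\frac{\sqrt n(\mu-c)}{\gamma}+\sum_{i=1}^t\Big(\nu u_i+\frac{Z_i-\mu_i}{\sigma}\Big). \tag{3}$$

Then $|T_n-c|\le a$ exactly when $|X_n|\le A$. The sign rule pulls L in round $t+1$ exactly when $X_t\le0$. We call $M_t=(u_{t+1}X_t)_+$ the *mistake* at time $t$.

Throughout, constants $C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on the reward laws, $c$, $a$ and $k$. All statements are for $n\ge n_0$, where $n_0$ has the same dependence.

**Lemma 1.** Under Assumption 1, every strategy satisfies

$$\Delta\ge C^{-1}n^{-3/2}\sum_{t\le n/2}E\big[M_t\,1\{3B\le M_t\le A/3\}\big]-Cn^{-3/2}, \tag{4}$$

$$\Delta\lesssim\frac1n+n^{-3/2}\sum_{t<n}EM_t+P\Big(\max_{t<n}M_t>A/3\Big). \tag{5}$$

The walk spends about $h\sqrt n$ rounds within distance $h$ of zero. Informally, then, uncertainty of size $h$ costs $h^2/n$, and accuracy matters only near zero.

## Algorithms and Theoretical Results

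### Local Curators

**Theorem 1.** Under Assumption 1, every protocol with $k=0$, $\delta=0$ and $0<\epsilon\le1$ satisfies

$$P(|T_n-c|\le a)\le2\Phi\big(a\cosh(\epsilon/2)\big)-1+C/\sqrt n.$$

Take $c=\mu$, $d=0.8$, $a=1.64$ and $\epsilon=0.5$, one of the settings simulated by Zhao et al. (2024). The limit (2) is $0.950$. Theorem 1 caps the limiting probability for the true rewards at $0.910$, while alternating the arms without looking at any data already gives $0.899$. This does not contradict their theorem, which concerns the privatized utility.

### Shared Curators

Set $\ell=\lfloor\epsilon^{-2}\rfloor$ and $N=n/\ell$, so that $\epsilon^2n\le N\le2\epsilon^2n$. Let $\omega=k+1$ for fixed schedules and $\omega=2k+1$ for adaptive ones.

**Algorithm 1: Responsible bandit learning with $k\ge1$ curators**

1. Set $H=\max\{2,\lceil N^{1/\omega}\rceil\}$, $h=\sqrt{H\ell}$, $t_0=0$ and $\hat X_0=X_0$. Run epochs $b=0,1,\dots$ until round $n$.
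2. Let $\rho_b=1$ for the fixed schedule and $\rho_b=1+|\hat X_b|/h$ for the adaptive one. Epoch $b$ has $L_b=\lceil h^2\rho_b^{3/2}\rceil$ rounds and ends at $t_{b+1}=t_b+L_b$.
3. Throughout epoch $b$, pull L if $\hat X_b\le0$ and R otherwise.
4. For each level $j=0,\dots,k-1$, group the epochs into consecutive runs of $H^j$. One curator serves each run and publishes its reward sum plus independent $\mathrm{Laplace}(k/\epsilon)$ noise.
5. After epoch $b$, partition the elapsed epochs greedily into completed runs, highest level first. Substitute the total of their messages for $\sum_{i\le t_{b+1}}Z_i$ in (3) to obtain $\hat X_{b+1}$.

Steps 4 and 5 are tree aggregation (Dwork et al. 2010; Chan, Shi, and Song 2011) in the $k$-level form of Tenenbaum et al. (2023). Step 2 lengthens epochs away from the switching boundary, which saves releases and hence noise. A related step-size rule is used for stochastic differential equations with discontinuous drift (Neuenkirch, Szölgyenyi, and Szpruch 2019).

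**Theorem 2.** Under Assumption 1, fix $k\ge0$ and let $n^{-1/2}\le\epsilon\le1$ and $0\le\delta\le n^{-2}$. Over $k$-curator protocols,

$$\inf_{\text{fixed}}\Delta\asymp(\epsilon^2n)^{-\frac{k}{k+1}},\qquad\inf_{\text{adaptive}}\Delta\asymp(\epsilon^2n)^{-\frac{2k}{2k+1}}.$$

For $k\ge1$, Algorithm 1 attains these orders with $\delta=0$.

**Remark 1.** The proof shows that $k$ curators can bring the uncertainty below order $h=\sqrt{H\ell}$ in only $O(H^{k+1}\ell)$ rounds. A fixed schedule must do so in order $n$ rounds. An adaptive schedule must do so in order $h\sqrt n$ rounds, those spent near zero. These two requirements give $H^\omega\gtrsim N$.

### A Fully Trusted Curator

**Theorem 3.** Under Assumption 1, let $n^{-1/2}\le\epsilon\le1$. Every strategy whose arm sequence is $\epsilon$-differentially private has $\Delta\gtrsim(\epsilon^2n)^{-1}$, even if it stores all true rewards.

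## Discussion

For the true rewards, the rate $1/(\epsilon\sqrt n)$ is unattainable under local privacy and is optimal for one shared curator on a fixed schedule. Further improvement requires adaptive scheduling or more curators. Adaptivity is worth exactly a doubling: $k$ adaptively scheduled curators achieve the same order as $2k$ curators on a fixed schedule.

We have not identified the leading constants, or possible logarithmic factors for a fully trusted curator. Assumption 1 excludes lattice rewards and arms with different noise laws. The lower bounds cover shufflers, but the upper bounds are proved only for the curators of Definition 1.

## Appendix

### A. Time Spent Near Zero

Let $S_t=\xi_1+\dots+\xi_t$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and all auxiliary randomness, so that $u_{t+1}$ is $\mathcal F_t$-measurable. Note that $B\ge1$, $\nu\asymp n^{-1/2}$ and $\nu\le n^{-1/2}$.

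We use the classical limit theorems in Petrov (1975) and the inequalities in Boucheron, Lugosi, and Massart (2013). Convolution preserves the class of nonnegative even functions that are nonincreasing on $[0,\infty)$, so the density $f_s$ of $S_s$ lies in this class. The local limit theorem for bounded densities says that $\sqrt s f_s(x\sqrt s)$ converges uniformly to the standard normal density. Splitting $S_s$ into two halves and applying Hoeffding's inequality then gives

$$f_s(x)\le C_0s^{-1/2}\exp\big(-x^2/(C_0s)\big). \tag{6}$$

**Lemma 2.** For every strategy and starting point, and $1\le t\le n$, the density of $X_t$ given $\mathcal F_0$ is at most $C/\sqrt t$. Consequently,

$$\sum_{t=0}^nP(|X_t|\le w\mid\mathcal F_0)\le Cw\sqrt n\qquad(w\ge1). \tag{7}$$

*Proof.* Condition on $\mathcal F_0$. The density at $y$ is $Ef(y-X_{t-1}-\nu u_t)$; call its supremum $\beta_t$. By telescoping, this density equals

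$$f_t(y-X_0-\nu u_1)+\sum_{j=1}^{t-1}E\big[f_{t-j}(y-X_j-\nu u_{j+1})-f_{t-j}(y-X_j)\big].$$

We have $f_s(z\pm\nu)-f_s(z)\le f_s((|z|-\nu)_+)-f_s(z)$. The right side is nonnegative and has integral $2\nu f_s(0)$. Hence

$$\beta_t\le C_0t^{-1/2}+2C_0\nu\sum_{j=1}^{t-1}\beta_j(t-j)^{-1/2}.$$

Put $\beta^*=\max_{t\le n}\sqrt t\,e^{-\lambda t/n}\beta_t<\infty$. Using $\sqrt t\le\sqrt j+\sqrt{t-j}$ and the rearrangement inequality,

$$\beta^*\le C_0+4C_0\nu\beta^*\sum_{s\ge1}e^{-\lambda s/n}s^{-1/2}\le C_0+4C_0\sqrt{\pi/\lambda}\,\beta^*.$$

A large constant $\lambda$ gives $\beta^*\le2C_0$. ∎

**Lemma 3.** There is a constant $\eta_0>0$, with $\eta_0\sqrt n\le A/6$, such that every strategy satisfies

$$\sum_{t\le n/3}P(|X_t|\le h)\ge\eta_0h\sqrt n\qquad(4B\le h\le\eta_0\sqrt n).$$

*Proof.* Steps of $X$ have size at most $2B$. Let $\tau$ be the first time that $|X_t|\le2B$. If $X_0\neq0$, the central limit theorem shows that, with probability bounded below, $S_{\lfloor n/4\rfloor}$ has sign opposite to $X_0$ and magnitude above $|X_0|+\nu n$. This forces a sign change. So $P(\tau\le n/4)\gtrsim1$ in all cases.

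Let $\psi(x)=x^2/h$ for $|x|\le h/2$ and $\psi(x)=|x|-h/4$ otherwise. Taylor's formula gives

$$E[\psi(X_{t+1})-\psi(X_t)\mid\mathcal F_t]\le\nu+(2/h)1\{|X_t|\le h\}.$$

Sum over the $m=\lfloor\eta n\rfloor$ steps after $\tau$ and use $|x|-h/4\le\psi(x)\le|x|$. On $\{\tau\le n/4\}$,

$$\frac2h\sum_{s<m}P(|X_{\tau+s}|\le h\mid\mathcal F_\tau)\ge E|S_m|-2\nu m-h/4-4B.$$

Since $E|S_m|\ge\sqrt m/2$ for large $m$, the right side is at least $\sqrt m/4$ if we choose first $\eta\le1/12$ and then $\eta_0$ small enough. ∎

### B. Proof of Lemma 1

**A relaxed value function.** Define

$$V_0=1_{[-A,A]},\qquad Q_s=V_{s-1}*f,\qquad V_s(x)=Q_s((|x|-\nu)_+).$$

These functions are even and nonincreasing in $|x|$, and they are Lipschitz for $s\ge1$. Let $q_s=-Q_s'$ and $A'=A-\nu$. For $x,z>0$ put

$$\mathcal K(x,z)=f(z+\nu-x)-f(z+\nu+x).$$

Differentiating the recursion gives, for almost every $x>0$,

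$$q_1(x)=\mathcal K(x,A'),\qquad q_{s+1}(x)=\int_0^\infty\mathcal K(x,z)q_s(z)\,dz.$$

Now $0\le\mathcal K(x,z)\le f(z+\nu-x)$, with equality on the right for $x\ge B$. Consider the walk $Y_j=x+S_j-j\nu$. Then $q_s(x)$ is at most the $s$-step density at $A'$ of this walk killed on $(-\infty,0]$. It is at least the same density for the walk killed on $(-\infty,B]$. We claim:

- (a) $q_s(x)\lesssim s^{-1/2}$ for all $x>0$;
- (b) $q_s(x)\lesssim(1+x)/n$ for $0<x\le A/2$;
- (c) $q_s(x)\gtrsim x/n$ for $2B\le x\le A/2$ and $n/2\le s\le n$.

Claim (a) follows from (6). So does the following bound for the unkilled walk:

$$f_j(A'+j\nu-y)\le C/\sqrt n\qquad(y\le2A/3,\ j\ge1). \tag{8}$$

For (b), a contributing path must exceed $A/2$ before time $s$ and before being killed. It first does so at a point below $2A/3$. The process $Y_j+2B$, stopped on killing, is a nonnegative supermartingale, so this has probability at most $2(x+2B)/A$. The strong Markov property and (8) give (b).

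For (c), kill the walk on $(-\infty,B]$ and let $w=\eta\sqrt n\le A/4$ for a small constant $\eta$. We first show that, with probability $\gtrsim x/\sqrt n$, the walk reaches $[w,A/2]$ alive by time $n/4$. This is trivial if $x\ge w$.

Otherwise let $\tau$ be the exit time from $(B,w)$ and let $p=P(Y_\tau\ge w)$. Since $-1\le Y_\tau\le2w$, optional stopping gives $p\le2x/w$. Before $\tau$, the process $Y_j^2$ has drift $1+\nu^2-2\nu Y_j\ge1/2$, so

$$E\tau\le2(B^2+4w^2p)\le17xw.$$

Wald's identity gives $x-\nu E\tau\le B+2wp$, and hence $p\ge x/(8w)$ for small $\eta$. Also $P(\tau>n/4)\le68xw/n\le x/(16w)$ for small $\eta$. This proves the first step.

It remains to show that the killed density at $A'$ is $\gtrsim n^{-1/2}$, from any $y\in[w,A/2]$ and after any $j\in[n/4,n]$ steps. Let $m=\lceil\eta'n\rceil$, and consider the window of points $z$ with $|A'+m\nu-z|\le\sqrt m$.

From this window, the unkilled $m$-step density at $A'$ is at least $1/(5\sqrt m)$ by the local limit theorem. Killed paths account for at most $C/\sqrt n$ by (8). For a small constant $\eta'<1/8$, the killed density is therefore at least $1/(10\sqrt m)$.

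Finally, the probability of surviving $j-m$ steps from $y$ and ending in the window is bounded below uniformly. Indeed, along any subsequence on which $y/\sqrt n$ and $j/n$ converge, Donsker's theorem gives a positive Brownian limit. This proves (c).

**Telescoping.** Since $E[V_{n-t-1}(X_{t+1})\mid\mathcal F_t]=Q_{n-t}(X_t+\nu u_{t+1})$,

$$V_n(X_0)-P(|X_n|\le A)=\sum_{t<n}Eg_t,\qquad g_t=\int_{(|X_t|-\nu)_+}^{|X_t+\nu u_{t+1}|}q_{n-t}(x)\,dx\ge0.$$

Suppose $|X_t|>\nu$. Then $g_t=0$ if $M_t=0$, and otherwise the integral is over $[M_t-\nu,M_t+\nu]$.

The sign rule makes no mistakes, and by Lemma 2 it spends $O(1)$ expected rounds in $[-\nu,\nu]$. Thus (b) gives $0\le V_n(X_0)-p_n^*\lesssim n^{-3/2}$. Now (c) yields (4).

For (5), rounds with $|X_t|\le1$ contribute $O(1/n)$ by (b) and (7). Rounds with $1<M_t\le A/3$ have $g_t\lesssim n^{-3/2}M_t$ by (b). By (a), rounds with $M_t>A/3$ contribute at most $C\nu\sum_{s\le n}s^{-1/2}\lesssim1$ on the event that there are any. ∎

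For $h$ in the range of Lemma 3, (4) gives the implication

$$\sum_{t\le n/2}P(h\le M_t\le2h)\gtrsim h\sqrt n\quad\Longrightarrow\quad\Delta\gtrsim h^2/n. \tag{9}$$

### C. Proof of Theorem 1

Let $\Pi_t$ be the transcript after round $t$. It determines $u_1,\dots,u_{t+1}$ and the batches closed so far. For every $k$, its likelihood factorizes over the closed curators:

$$p(\Pi_t\mid\xi)=\prod_{I\text{ closed by time }t}p_I\big(\Pi_t,(\xi_i)_{i\in I}\big). \tag{10}$$

For $k=0$, the $\xi_i$ are therefore independent given $\Pi_n$. This is the classical route to lower bounds for local summation (Beimel, Nissim, and Omri 2008; Chan, Shi, and Song 2012).

The conditional density of $\xi_i$ is $r_if$, where privacy gives $\operatorname{ess\,sup}r_i\le e^\epsilon\operatorname{ess\,inf}r_i$ almost surely. Since $E\xi_i^+=E\xi_i^-$, the conditional means of $\xi_i^+$ and $\xi_i^-$ are within a factor $e^\epsilon$ of each other. Hence

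$$|E[\xi_i\mid\Pi_n]|\le\tanh(\epsilon/2)\,E[|\xi_i|\mid\Pi_n]\le\tanh(\epsilon/2)\,E[\xi_i^2\mid\Pi_n]^{1/2}.$$

The square of this constant is the known LDP contraction coefficient (Asoodeh and Zhang 2024). It follows that

$$\operatorname{Var}(X_n\mid\Pi_n)\ge\frac{nv}{\cosh^2(\epsilon/2)},\qquad v=E\Big[\frac1n\sum_i\xi_i^2\,\Big|\,\Pi_n\Big]\ge e^{-1}.$$

The Berry–Esseen theorem for independent summands gives

$$P(|X_n|\le A\mid\Pi_n)\le2\Phi\big(a\cosh(\epsilon/2)/\sqrt v\big)-1+C/\sqrt n.$$

The right side is Lipschitz in $v\ge e^{-1}$, and $E|v-1|\lesssim n^{-1/2}$ by Jensen's inequality. Taking expectations finishes the proof. ∎

### D. Proof of the Lower Bounds in Theorem 2

Divide the rounds into consecutive *blocks* of length $\ell$. Let $H$ be an integer to be chosen, and put $h=\sqrt{H\ell}$. Call time $t$ *blurred* if there are $H$ blocks inside $[1,t]$ such that no batch closed by time $t$ meets two of them. This event is determined by $\Pi_t$.

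Isolating users who share no batch is also the idea behind the lower bound of Tenenbaum et al. (2023). Here we must count all the times at which isolation fails. The recursion that does so resembles binomial checkpointing (Griewank 1992).

**Lemma 4.** On every run, at most $(H+1)^{k+1}\ell$ times in $\{0,\dots,n\}$ are not blurred.

*Proof.* Consider a finite family of intervals of positive integers in which each pair $\{i,i+1\}$ lies in at most $k$ members. Call $j\ge0$ *$H$-good* if $[1,j]$ contains $H$ points, no two of which lie in a common member contained in $[1,j]$. Let $F(k,H)$ be the supremum, over such families, of the number of $j$ that are not $H$-good. Clearly $F(0,H)=H$ and $F(k,1)=1$.

For $k\ge1$ and $H\ge2$, let $y$ be the largest right endpoint of a member containing 1, with $y=1$ if there is none. The members inside $[1,y-1]$ cover each pair at most $k-1$ times. So at most $F(k-1,H)$ values $j<y$ fail to be $H$-good.

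For $j\ge y$, intersect the members with $(y,\infty)$ and shift them left by $y$. Suppose $j-y$ is $(H-1)$-good for this new family, with witness set $J'$. Then $\{1\}\cup(J'+y)$ shows that $j$ is $H$-good. Therefore $F(k,H)\le F(k-1,H)+F(k,H-1)$, and

$$F(k,H)\le\binom{H+k}{k+1}\le H^{k+1}.$$

Now replace each batch by the interval of indices of the blocks that it meets. Definition 1(ii) gives the required overlap bound. If $t$ lies in block $j$ and $j$ is $(H+1)$-good, then dropping the largest witness shows that $t$ is blurred. Time $0$ corresponds to $j=0$. ∎

**Lemma 5.** For each $t$ there are a $\sigma$-field $\mathcal G\supseteq\sigma(\Pi_t)$ and an event $\mathcal E_t\in\mathcal G$ such that

$$P(t\text{ is blurred and }\mathcal E_t\text{ fails})\le8/n+e^{-H/32}.$$

On $\mathcal E_t$ and given $\mathcal G$, the variable $X_t-E[X_t\mid\mathcal G]$ is a sum of independent centered terms bounded by $4\sqrt\ell$, with total variance in $[h^2/C,\,4h^2]$.

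*Proof.* For a block $j$ inside $[1,t]$, consider the conditional law of its $\ell$ noise variables given $\Pi_t$ and all other $\xi_i$ with $i\le t$. Let $r_j$ be the density of this law with respect to the prior. Draw $x$ from the prior, let $x^{(i)}$ be $x$ with coordinate $i$ resampled, and write $E_x$ for expectation over these draws. Set

$$D_j=\sum_{i=1}^\ell E_x\big(r_j(x)-e^\epsilon r_j(x^{(i)})\big)_+.$$

Privacy says that $\int(p-e^\epsilon p')_+\le\delta$ for neighboring transcript densities $p,p'$. By Bayes' formula, $ED_j\le\ell\delta$. So all $D_j$ are at most $1/8$, except with probability at most $8n\delta\le8/n$.

For $y,z\ge0$,

$$(\sqrt y-\sqrt z)^2\le\tfrac{\epsilon^2}{8}(y+z)+(y-e^\epsilon z)_++(z-e^\epsilon y)_+.$$

When $y/z\in[e^{-\epsilon},e^\epsilon]$, this follows from $1-1/\cosh(\epsilon/2)\le\epsilon^2/8$. Beyond that range, the left side has derivative at most one in the larger variable. The Efron–Stein inequality now gives

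$$1-(E_x\sqrt{r_j})^2\le\frac12\sum_iE_x\Big(\sqrt{r_j(x)}-\sqrt{r_j(x^{(i)})}\Big)^2\le\frac{\ell\epsilon^2}8+D_j.$$

The left side bounds the squared total variation distance to the prior. If $D_j\le1/8$, the conditional law and the prior therefore share mass at least $1/2$.

Let $\Sigma_j$ be the sum of the noise variables in block $j$. By Chebyshev's inequality and (6), if $D_j\le1/8$ then

(∗) the conditional law of $\Sigma_j$ dominates a measure on $[-2\sqrt\ell,2\sqrt\ell]$ of mass at least $1/4$ and density at most $C_0/\sqrt\ell$.

When $t$ is blurred, choose a witness set $J$ of $H$ blocks as a function of $\Pi_t$. Condition on $\Pi_t$ and on the noise variables up to time $t$ outside these blocks. No factor of (10) involves two blocks of $J$, so these blocks are conditionally independent. Their conditional densities are therefore the $r_j$, and the $D_j$ for $j\in J$ are determined by the conditioning.

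Call $j\in J$ *active* if $|\Sigma_j|\le2\sqrt\ell$. Form $\mathcal G$ by also revealing the active set and the sums of the inactive blocks. Let $\mathcal E_t$ be the event that $t$ is blurred, $D_j\le1/8$ for all $j\in J$, and at least $H/8$ blocks are active. The probability bound follows from (∗) and Hoeffding's inequality.

On $\mathcal E_t$ and given $\mathcal G$, the active sums remain independent and lie in $[-2\sqrt\ell,2\sqrt\ell]$. Their laws still dominate the measures in (∗), so each has variance between $\ell/C$ and $4\ell$. All other terms of $X_t$ are $\mathcal G$-measurable. ∎

**From uncertainty to mistakes.** Let $K\ge8$ and write $m_t=E[X_t\mid\mathcal G]$. Recall that $u_{t+1}$ is $\mathcal G$-measurable.

On $\mathcal E_t\cap\{|m_t|\le Kh\}$, the Berry–Esseen theorem approximates the conditional law of $u_{t+1}X_t/h$ to within $C/\sqrt H$ by a normal law. That law has mean in $[-K,K]$ and variance in $[1/C,4]$. So there is $\kappa_K>0$ such that, for all $H\ge H_0(K)$,

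$$P(h\le M_t\le2h\mid\mathcal G)\ge\kappa_K.$$

On $\mathcal E_t\cap\{|m_t|>Kh\}$, Chebyshev's inequality bounds the conditional probability of $|X_t-m_t|>|m_t|/2$ by $16h^2/m_t^2\le1/2$. Hence

$$P(|X_t|\le h\mid\mathcal G)\le\frac{16h^2}{m_t^2}\le72\,E\Big[\frac{h^2}{X_t^2}1\{|X_t|>Kh/2\}\,\Big|\,\mathcal G\Big].$$

Applying (7) to dyadic shells shows that the expectations of the right side sum over $t$ to at most $Ch\sqrt n/K$.

Let $U=\sum_{t\le n/3}P(|X_t|\le h,\ t\text{ not blurred})$. For $h$ in the range of Lemma 3, we obtain

$$\eta_0h\sqrt n\le U+\big(8+ne^{-H/32}\big)+\frac{Ch\sqrt n}{K}+\frac1{\kappa_K}\sum_{t\le n/3}P(h\le M_t\le2h). \tag{11}$$

For an adaptive schedule, Lemma 4 gives

$$U\lesssim H^{k+1}\ell=h\sqrt n\,\sqrt{H^{2k+1}/N}.$$

For a fixed schedule, the set of times that are not blurred is deterministic. Lemmas 2 and 4 then give

$$U\lesssim1+h\sum_{1\le t\le(H+1)^{k+1}\ell}t^{-1/2}\lesssim h\sqrt n\,\sqrt{H^{k+1}/N}.$$

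Take $H=\lfloor(\eta N)^{1/\omega}\rfloor$. When $\eta N\ge1$, both cases give $U\lesssim\sqrt\eta\,h\sqrt n$ and $h\le\sqrt{\eta n}$.

Choose $K$ large and $\eta\le\eta_0^2$ small, so that the first and third terms on the right of (11) are each at most $\eta_0h\sqrt n/4$. Then choose $N_0$ so that, for $N\ge N_0$, the second term obeys the same bound, $H\ge H_0(K)$ and $h\ge4B$. This is possible because $H\to\infty$ and $\sqrt{N/H}\,e^{-H/32}\to0$ as $N\to\infty$.

The last term of (11) is now at least $\eta_0h\sqrt n/4$. By (9),

$$\Delta\gtrsim h^2/n=H/N\asymp(\epsilon^2n)^{-1+1/\omega},$$

which is the claimed bound for both values of $\omega$. If $N<N_0$, the protocol is also private with the larger budget $\sqrt{N_0/n}\le1$, and the case just proved gives $\Delta\gtrsim1$. ∎

### E. Proof of the Upper Bounds in Theorem 2

For $k=0$ the bound is just $\Delta\le1$. Let $k\ge1$, and take $H$ and $h$ from Algorithm 1.

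**Privacy.** At most one curator per level is open at any time. A transcript determines the arms and batches, and its density is a product of Laplace densities. Changing one user affects at most $k$ factors, each by a ratio of at most $e^{\epsilon/k}$. So the protocol is $(\epsilon,0)$-private.

**Error in one epoch.** We must show that $\Delta\lesssim h^2/n$, and we may assume $h\le\sqrt n$. Let the algorithm run indefinitely, and include all Laplace variables, indexed by level and run, in $\mathcal F_0$.

The error $e_b=\hat X_b-X_{t_b}$ is $1/\sigma$ times a sum of at most $kH+b/H^{k-1}$ of these variables. Their indices depend only on $b$. So for each fixed $p\ge2$,

$$\|e_b\|_p\le C_ph(1+b/H^k)^{1/2}. \tag{12}$$

Put

$$\Gamma_b=\max_{s\le L_b\wedge n}|S_{t_b+s}-S_{t_b}|+\nu(L_b\wedge n),\qquad R_b=|e_b|+\Gamma_b.$$

By Doob's and Hoeffding's inequalities, the conditional $L^p$ norm of $\Gamma_b$ given $\mathcal F_{t_b}$ is at most $C_p\sqrt{L_b}$. For $t_b\le t<t_{b+1}\wedge n$ we have $|X_t-\hat X_b|\le R_b$. A mistake places zero between $X_t$ and $\hat X_b$, so

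$$M_t>0\quad\Longrightarrow\quad M_t+|\hat X_b|\le R_b. \tag{13}$$

**Fixed schedule.** Epochs with $t_b<n$ have $b<n/h^2\le H^k$, so $\|R_b\|_4\lesssim h$. By (13),

$$M_t\le R_b\,1\{|X_{t_b}|\le2R_b\}.$$

Given $\mathcal F_0$, the variables $R_b$ and $X_{t_b}$ are independent. For $b\ge1$, Lemma 2 gives $EM_t\lesssim h^2/\sqrt{t_b}\lesssim h^2/\sqrt t$. Epoch 0 contributes $O(h^3)$ in total. Thus $\sum_{t<n}EM_t\lesssim h^2\sqrt n$. Moreover,

$$P\Big(\max_{t<n}M_t>A/3\Big)\lesssim\frac n{h^2}\cdot\frac{h^4}{A^4}\lesssim\frac{h^2}n.$$

Now (5) gives $\Delta\lesssim h^2/n$.

**Adaptive schedule.** Let $m_0=\sqrt n/h$, so that $1\le m_0\le H^k$. Define $G_b=1+R_b/(h\rho_b^{3/4})$. Since $L_b\le2h^2\rho_b^{3/2}$, the bounds above give

$$\|G_b\|_p\le C_p(1+b/m_0)^{1/2}. \tag{14}$$

If $M_t>0$ in epoch $b$, then (13) gives $\rho_b+M_t/h\le G_b\rho_b^{3/4}$. It follows that $\rho_b\le G_b^4$, $M_t\le hG_b^4$ and $L_b\le2h^2G_b^6$. Therefore

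$$\sum_{t<n}M_t+\max_{t<n}M_t^3\le3h^3\sum_bG_b^{12}1\{t_b<n\}.$$

Note that $n^{-3/2}h^3m_0=h^2/n$. By (5) and Markov's inequality, it suffices to prove

$$E\sum_bG_b^{12}1\{t_b<n\}\lesssim m_0. \tag{15}$$

To count the epochs, define

$$\Lambda=h^{-2}\sum_{t<n}(1+|X_t|/h)^{-3/2}.$$

Restart the walk at any time $s$ and apply (7) to dyadic shells. The part of $\Lambda$ with $t\ge s$ then has conditional mean at most $Cm_0$ given $\mathcal F_s$. Expanding powers over ordered times gives $E\Lambda^p\le p!\,(Cm_0)^p$ for integers $p\ge1$.

In epoch $b$ we have $1+|X_t|/h\le G_b\rho_b$, so an epoch completed by time $n$ contributes at least $G_b^{-3/2}$ to $\Lambda$. Let $\bar G_m$ be the average of $G_0,\dots,G_{m-1}$. By convexity,

$$t_m<n\quad\Longrightarrow\quad m\le\Lambda\,\bar G_m^{3/2}.$$

For $m\ge m_0$, Hölder's inequality and (14) give $\|\Lambda\bar G_m^{3/2}\|_{64}\lesssim m_0(m/m_0)^{3/4}$. Markov's inequality yields

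$$P(t_m<n)\lesssim(1+m/m_0)^{-16},$$

and this bound is trivial for $m<m_0$. By Cauchy–Schwarz and (14), the left side of (15) is at most $C\sum_b(1+b/m_0)^{6-8}\lesssim m_0$. ∎

### F. Proof of Theorem 3

Here take $\ell=\max\{\ell_0,\lfloor\epsilon^{-2}\rfloor\}$ for a large constant $\ell_0$, and let $h=\sqrt\ell$. As at the end of Appendix D, we may assume that $\epsilon^2n$ exceeds a large constant. Then $\ell\le n/6$, and $h$ lies in the range of Lemma 3.

For $\ell\le t\le n/2$, condition on $u_1,\dots,u_{t+1}$ and $\xi_1,\dots,\xi_{t-\ell}$. The conditional law $\pi$ of the next $\ell$ noise variables has density $r=e^\Psi/E_0e^\Psi$ with respect to their prior $P_0$, where $\Psi$ is the log-likelihood of the arms.

By privacy, changing one coordinate changes $\Psi$ by at most $\epsilon$. The bounded differences inequality, in its exponential moment form, gives

$$E_0r^{-1}=E_0e^\Psi\,E_0e^{-\Psi}\le e^{\ell\epsilon^2/4}\lesssim1.$$

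By Cauchy–Schwarz, $\pi(S)\gtrsim P_0(S)^2$ for every event $S$.

If $|X_{t-\ell}|\le h$, then $X_t=y+(S_t-S_{t-\ell})$, where $y$ is determined by the conditioning and $|y|\le h+\nu\ell\le2h$. By the central limit theorem, the event $h\le u_{t+1}X_t\le2h$ has $P_0$-probability bounded below. Its $\pi$-probability is then bounded below too. Thus

$$P(h\le M_t\le2h)\gtrsim P(|X_{t-\ell}|\le h).$$

Summing over $t$ and applying Lemma 3 and (9) gives $\Delta\gtrsim\ell/n\gtrsim(\epsilon^2n)^{-1}$. ∎
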